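# Nearly Tight Time Bounds for Multi-Antennae Largest Weight Data Retrieval with a Switching Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem, a client with $\delta$ antennae downloads a set of items of maximum weight from a multi-channel broadcast. When a channel switch takes one time slot, published algorithms reach ratio $1-\frac1e-\epsilon$ in time exponential in $1/\epsilon$. We ask whether this cost is necessary, and how it depends on $\delta$, when every switch takes $\tau$ slots and $\tau$ is part of the input.

We first give a randomized algorithm with ratio $1-\frac1e-\epsilon$ and runtime $N^{O(1+\log^2(2\delta)/(\epsilon\delta))}$, where $N$ is the input length. We then show that, under randomized Gap-ETH, the exponent must be $\Omega(1/(\epsilon\delta))$ for every fixed $\delta$ and every sufficiently small fixed $\epsilon$. So $\delta$ antennae divide the exponent by $\delta$, up to a factor $O(\log^2(2\delta))$. Under randomized ETH alone, no runtime $f(\epsilon)N^{O(1)}$ is possible, and ratio $1-\frac1e$ cannot be attained in polynomial time, although every smaller constant ratio can. The lower bounds hold for equal weights and $\tau=O(\log N)$. They do not cover constant $\tau$.

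## I. Introduction

A broadcast server sends public data on several channels at once, following a timetable that its clients can read in advance. Each client decides when to tune each antenna to each channel. An item may be sent many times but is useful only once, and an antenna receives nothing while it is being retuned.

The switching delay links each decision to the next. Known approximation algorithms break these links by discarding an $\epsilon$ fraction of the time slots, and then pay a cost exponential in the length of the remaining segments. Guo, Shen and Zhu [8] lowered this cost from $m^{O(1/\epsilon)}$ to $2^{O(1/\epsilon)}$ for $m$ channels and a delay of one slot. Measured in slots, however, the delay grows as items get shorter or channels get faster. This paper studies the cost of approaching $1-\frac1e$ for a general delay, and whether additional antennae raise or lower it.

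### A. Problem Statement

There are $m$ channels and $T$ time slots. A **cell** is a pair of a channel and a slot, and it carries at most one item. Item $d_i$ has a rational weight $w_i\ge0$ and occurs in at least one cell. An integer **switching delay** $\tau\ge1$ is given. Two cells **conflict** if they are on different channels and their slots differ by at most $\tau$.

A **retrieval sequence** is a set of cells without conflicts, and a **schedule** consists of $\delta$ retrieval sequences. The problem $\delta$ALWDR asks for a schedule that maximizes the total weight of the distinct items in its cells. This maximum is $OPT$. The case $\tau=1$ is the problem of [8].

We write $N\ge mT$ for the input length, and assume without loss of generality that $\tau\le T$ and $\delta\le m$. Ratios and runtimes of randomized algorithms are in expectation.

The lower bounds use two standard hypotheses, always in their randomized forms.

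- **ETH** [10]. There are constants $0<a\le1\le\kappa$ such that no bounded-error algorithm decides, in time $O(2^{an})$, the satisfiability of 3-CNF formulas with $n$ variables and at most $\kappa n$ clauses.
- **Gap-ETH** [6], [16]. For some constant $\eta>0$, the same holds under the promise that either the formula is satisfiable or every assignment violates at least an $\eta$ fraction of its clauses.

### B. Related Works

For $\tau=\delta=1$, Lu, Shi, Wu and Fu obtained ratio $\frac12$ by matching [13], and later ratio $1-\frac1e-\epsilon$ in time $m^{O(1/\epsilon)}N^{O(1)}$ [14]. Guo, Shen and Zhu [8] gave the latter ratio for $\tau=1$ and arbitrary $\delta$, with runtime $2^{O(1/\epsilon)}N^{O(1)}$. They also proved NP-completeness of a very restricted case. The segment method of these papers extends routinely to general $\tau$ with runtime $N^{O(1/\epsilon)}$, because a segment of $\tau/\epsilon$ slots allows only $O(1/\epsilon)$ switches. None of these runtimes improves as $\delta$ grows.

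Data retrieval is a constrained maximum coverage problem. Feige [7] showed that any constant ratio above $1-\frac1e$ is NP-hard for maximum coverage, and Manurangsi [15] proved tight runtime lower bounds for such ratios under Gap-ETH. Our lower bounds concern ratios *below* $1-\frac1e$. No such bounds hold under a knapsack or a matroid constraint, where $1-\frac1e$ is attained in polynomial time [18], [3]. For monotone submodular objectives on independent sets of interval graphs, ratio $\frac14$ is known; see [4]. The product of two covering instances in our reduction follows the composition idea of Halperin and Krauthgamer [9].

Our rounding alternates grouping with partial rounding, as Karmarkar and Karp [12] do for bin packing. Bansal [2] combines iterated and randomized rounding while keeping concentration bounds up to a constant factor in the exponent. Here we need to keep the coverage bound $1-e^{-y}$ with no loss in the exponent. We use a multiplicative update, similar in form to the localization schemes of [5], together with a theorem of Alev, Anari, Lau and Oveis Gharan [1] on effective resistances.

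### C. Our Technique and Main Results

The first result is an algorithm with ratio $1-\frac1e-\epsilon$ and runtime $N^{O(1+\log^2(2\delta)/(\epsilon\delta))}$ (Theorem 8). Earlier algorithms stop all antennae between two segments. Ours reserves only $O(\log 2\delta)$ antennae on average in short random zones, and cuts the other retrieval sequences where they switch channels anyway. This makes a zone cheaper by a factor of about $\delta$, so the zones can be placed that much closer together. The resulting pieces have unaligned endpoints. We round them by an orthogonal projection that preserves the mass of every small group of endpoints.

The second result is a lower bound $N^{\Omega(1/(\epsilon\delta))}$ under Gap-ETH (Theorem 9). An antenna that switches as often as possible keeps a fixed phase modulo its switching period, so the phase can store a choice. We superimpose two instances. The heavy one is hard beyond $1-\frac1e$ and penalizes every change of phase. The light one uses the stored choice to compose two covering problems, and is hard even below $1-\frac1e$. Under ETH, the same reduction excludes runtime $f(\epsilon)N^{O(1)}$ and excludes ratio $1-\frac1e$ in polynomial time (Theorem 10).

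Section II constructs the linear program (LP). Section III develops the rounding step, and Section IV gives the algorithm. Section V proves the lower bounds, and Section VI concludes.

## II. Layered Arcs and LP Formula for $\delta$ALWDR

This section divides the time axis into zones and layers. It then gives an LP whose expected value is at least $(1-\epsilon)OPT$, for a given rational $0<\epsilon<1$.

### A. Construction of Zones and Arcs

Let $C$ be the absolute integer constant of Lemma 4 below. Set
$$D=8C,\qquad H=\lceil\log_2\delta\rceil,\qquad \Delta(r)=\min\{\delta,\ D(2^{r+1}+4H+2)\}.$$
Let $h$ be the least integer $r\ge0$ with $\Delta(r)=\delta$, and let $q=2^h$. Then $h\le H$ and $q\le2\delta$. Finally, set
$$k=\left\lceil\frac{2\,(D(5H+4)+1)}{\epsilon\delta}\right\rceil,\qquad 
K=\begin{cases}3&\text{if }k=1,\\ \lceil k(3+\ln\delta)\rceil+1&\text{if }k\ge2.\end{cases}$$
Considering the two cases separately gives
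$$K=O\!\left(1+\frac{\log^2(2\delta)}{\epsilon\delta}\right).\tag{1}$$

We extend the time axis in both directions by slots without cells. The **instant** $u\in\mathbb Z$ is the boundary between slots $u$ and $u+1$.

**Algorithm 1: Construction of the zones.**

1. Partition the instants into **blocks** of $\tau+1$ consecutive instants. Partition the blocks into **stretches** of $k$ consecutive blocks.
2. Number the stretches consecutively, giving the one that contains instant $0$ a uniformly random number in $\{0,\dots,q-1\}$.
3. Independently in each stretch $j$, choose a uniformly random block. This is the **zone** $Z_j=\{u_j,\dots,u_j+\tau\}$.
4. Keep the zones from the last one with $q\mid j$ and $u_j+2\tau\le0$ to the first one with $q\mid j$ and $u_j\ge T$.

Only $O(T+qk\tau)=O(kN)$ instants need to be generated. The **inner slots** of $Z_j$ are $u_j+1,\dots,u_j+\tau$. **Layer** $j$ consists of the slots $u_{j-1}+\tau+1,\dots,u_j$, and is never empty. The **level** $r(j)$ of $Z_j$ is the largest $r\le h$ with $2^r\mid j$.

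An **arc** is a triple $f=(\alpha_f,\omega_f,S_f)$. Its start $\alpha_f$ is an instant of a zone, and its end $\omega_f$ is an instant of a later zone. The retrieval sequence $S_f$, possibly empty, lies in the slots $\alpha_f+\tau+1,\dots,\omega_f$. The arc **retrieves** the items of $S_f$ and **occupies** the slots $\alpha_f+1,\dots,\omega_f$. Thus it occupies each layer either entirely or not at all, and it occupies at least one layer.

**Lemma 1.** *If a multiset of arcs occupies every slot at most $\delta$ times, then a schedule retrieving all its items can be found in polynomial time.*

*Proof.* Color the occupied intervals greedily from left to right with $\delta$ colors. If $f$ precedes $f'$ in a color class, then $\omega_f\le\alpha_{f'}$, so their cells are at least $\tau+1$ slots apart. Hence each class gives one retrieval sequence. ∎

### B. An LP Formula with Reserved Antennae

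List the cells of a retrieval sequence in time order. A **run** is a maximal group of successive cells on one channel. The sequence is **full** if each run consists of consecutive slots. Filling the gaps inside a run creates no conflict, so some optimal schedule has only full sequences.

Let $E$ be the set of arcs whose sequences are full and have at most $K$ runs. Since $k\le K$,
$$|E|\le O(kN)^2(mT^2+1)^K=N^{O(K)}.$$
Give each inner slot $t$ of $Z_j$ the capacity $\mathrm{cap}(t)=\delta-\Delta(r(j))$, and give each slot of a layer the capacity $\delta$. The LP is
$$\begin{aligned}
\max\quad&\sum_i w_iz_i\\
\text{s.t.}\quad&\sum_{f\in E\text{ occupying }t}x_f\le \mathrm{cap}(t)&&\text{for every slot }t,\\
&z_i\le\sum_{f\in E\text{ retrieving }d_i}x_f&&\text{for every item }d_i,\\
&x_f\ge0,\quad 0\le z_i\le1 .
\end{aligned}\tag{2}$$

**Lemma 2.** *The expected optimum of LP (2) is at least $(1-\epsilon)OPT$.*

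*Proof.* Fix an optimal schedule with full sequences, and consider one antenna. If one of its runs has last slot $t$, call the instant $t$ a *run end*. The antenna then has no cell in slots $t+1,\dots,t+\tau$. So each block contains at most one run end, and stretch $j$ contains $n_j\le k$ of them. Say that $Z_j$ is *hit* if it contains a run end. Given the numbering, these events are independent and have probabilities $n_j/k$.

For each zone $Z_j$, draw a uniformly random set of $\Delta(r(j))$ antennae. An antenna *pauses* at $Z_j$ if either of the following holds:

1. It belongs to this set.
2. For some $j'<j$, we have $n_{j'}+\dots+n_{j-1}\ge k\ln\delta$ and none of $Z_{j'},\dots,Z_{j-1}$ is hit.

Every antenna pauses at the first and the last zone, since they have level $h$.

Cut the antenna's time axis into arcs as follows. At a pause, one arc ends at $u_j$ and the next starts at $u_j+\tau$. At a hit zone without a pause, one arc ends and the next starts at the run end. No cut is made at other zones. Each arc $f$ receives the antenna's cells in slots $\alpha_f+\tau+1,\dots,\omega_f$. The arcs of one antenna occupy disjoint slots and avoid the inner slots of its pauses. Hence the arcs of all antennae respect the capacities.

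We next check that these arcs belong to $E$. An arc from $Z_{j_1}$ to $Z_{j_2}$ has at most $1+\sum_{j=j_1}^{j_2}n_j$ runs, and the zones strictly between them are neither hit nor paused at. If $k=1$, every block is a zone, so the arc has at most 3 runs. If $k\ge2$, then
$$\sum_{j=j_1+1}^{j_2-2}n_j\le k\ln\delta,$$
since otherwise rule 2 would force a pause at $Z_{j_2-1}$. The at most three other stretches contribute at most $3k$, so the arc has at most $K$ runs.

Finally, a cell in slot $t$ is lost only if its antenna pauses at a zone with $u_j<t\le u_j+2\tau$. At most two blocks are in such a position, and each is a zone with probability $1/k$. Condition on one of them being a zone $Z_j$. The index $j$ is still uniform modulo $q$, so
$$\mathbb E\,\Delta(r(j))\le D\Big(\sum_{r<h}2^{-r-1}2^{r+1}+2^{-h}2^{h+1}+4H+2\Big)\le D(5H+4).$$
Rule 1 therefore applies with probability at most $D(5H+4)/\delta$. If rule 2 applies, it applies for the largest $j'$ that satisfies the sum condition. Its probability is thus at most $\prod_{l=j'}^{j-1}(1-n_l/k)\le1/\delta$.

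The cell is lost with probability at most $2(D(5H+4)+1)/(k\delta)\le\epsilon$. Apply this to one cell for each item of the optimal schedule. ∎

## III. Randomized Rounding by Projection

This section shows how to turn most of a fractional solution into selected arcs, with no loss in coverage and only a constant change in the number of antennae used.

### A. A Potential Function

A **state** consists of a multiset $X$ of selected arcs and a family of fractional arcs with masses $x_f\ge0$. The **load** of a slot is the total mass of the arcs occupying it, where each selected arc has mass 1. Let $y_i$ be the mass of the fractional arcs that retrieve $d_i$. Define
$$\psi(y)=\begin{cases}e^{-y}&0\le y\le2,\\ 4e^{-2}y^{-2}&y\ge2,\end{cases}\qquad
\Phi_i=\begin{cases}0&\text{if an arc of $X$ retrieves }d_i,\\ \psi(y_i)&\text{otherwise.}\end{cases}$$
A random change of state is **safe** if, given the current state, it does not increase the expectation of any $\Phi_i$. When no fractional arc remains, $\Phi_i$ is the indicator that $d_i$ is missed.

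**Proposition 3.** *Let $\varphi=-\psi'$. Then $0<\varphi\le\psi\le1$, and*
$$\psi(y-g)\le e^g\psi(y)\qquad\text{for }0\le g\le y,\tag{3}$$
$$\psi(y-g)\le\psi(y)+\varphi(y)(g+g^2)\qquad\text{for }|g|\le y/12.\tag{4}$$

*Proof.* The function $\psi$ is continuously differentiable, with $\varphi(y)=\psi(y)$ for $y\le2$ and $\varphi(y)=2\psi(y)/y$ for $y\ge2$. This gives the first claim. Integrating $-(\ln\psi)'\le1$ gives (3).

For $u\ne2$ we have $\psi''(u)\le\frac32\varphi(u)$. Moreover, $\varphi$ is decreasing and $u^3\varphi(u)$ is nondecreasing. So for $u\ge11y/12$ with $u\neq2$,
$$\psi''(u)\le\tfrac32\left(\tfrac{12}{11}\right)^3\varphi(y)<2\varphi(y).$$
Taylor's formula with integral remainder gives (4). ∎

### B. The Rounding Step

Suppose that some fractional arcs form the edges of a bipartite multigraph, with conductances $x_f$. For an edge $f$ from a left vertex $u$ to a right vertex $v$, let $b_f=\mathbf 1_u-\mathbf 1_v$. For a set $F$ of edges of positive mass, put
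$$L=\sum_{f\in F}x_fb_fb_f^{\mathsf T},\qquad \Gamma(f,f')=b_f^{\mathsf T}L^+b_{f'},$$
where $L^+$ is the pseudoinverse. For $f\in F$, the number $\Gamma(f,f)$ is the effective resistance in $F$ between the ends of $f$. Call $F$ **good** if it is nonempty and $\Gamma(f,f)\le\frac1{12}$ for all $f\in F$.

**Lemma 4.** *There is an absolute integer $C\ge1$ such that, in any multigraph with $\nu$ vertices and total mass $\mu>C\nu$, a good edge set can be found in polynomial time.*

*Proof.* We use Theorem 3 of [1], with its parameter fixed to a large constant. It partitions the vertices so that at least half of the mass lies inside the parts, and each induced subgraph has effective resistance diameter at most $C_0\nu/\mu$, where $C_0$ is absolute. For $C=\lceil12C_0\rceil$, the edges inside the parts form a good set $F^*$.

To find a good set, start with all edges of positive mass. Repeatedly delete an edge whose effective resistance in the current graph exceeds $\frac1{12}$. By Rayleigh monotonicity, no edge of $F^*$ is ever deleted, so the process stops at a good set. ∎

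A **step** on a good set $F$ draws $f\in F$ with probability $x_f/x(F)$, where $x(F)$ is the mass of $F$. It adds a copy of $f$ to $X$ and sets
$$x_{f'}\leftarrow x_{f'}\,(1-\Gamma(f,f'))\qquad\text{for all }f'\in F.$$

**Lemma 5.** *A step is safe, keeps all masses nonnegative, and lowers the total fractional mass by 1. At every vertex, it preserves the total mass of the incident fractional and selected arcs.*

*Proof.* The matrix $\Gamma$ is positive semidefinite, so $|\Gamma(f,f')|\le\frac1{12}$ on $F$. Hence the masses stay nonnegative.

Equip $\mathbb R^F$ with the inner product $\langle\theta,\theta'\rangle=\sum_fx_f\theta_f\theta'_f$, and define
$$(\Pi\theta)_f=\sum_{f'\in F}\Gamma(f,f')\,x_{f'}\theta_{f'}.$$
Let $V$ be the space of functions $f\mapsto b_f^{\mathsf T}p$, where $p$ is a vector indexed by the vertices. The map $\Pi$ is self-adjoint and has its range in $V$. It fixes $V$, because $b_f^{\mathsf T}L^+Lp=b_f^{\mathsf T}p$. So $\Pi$ is the orthogonal projection onto $V$. As the graph is bipartite, $V$ contains the indicator of the edges at any vertex, and hence also the constant function $\mathbf 1$.

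When $f$ is drawn, the sum $\sum_{f'}x_{f'}\theta_{f'}$ drops by $(\Pi\theta)_f$. This equals $\theta_f$ for $\theta\in V$, which proves both claims about mass.

It remains to prove safety. Let $d_i$ be an item not yet retrieved by $X$, and let $y=y_i$. Let $\theta$ be the indicator of the arcs of $F$ that retrieve $d_i$, and let $g=\Pi\theta$. Then $|g_f|\le\frac1{12}\langle\theta,\mathbf 1\rangle\le y/12$. After $f$ is drawn, the new potential is $\Phi_i'=(1-\theta_f)\psi(y-g_f)$. By (4),
$$x(F)\big(\mathbb E\,\Phi_i'-\psi(y)\big)\le-\psi(y)\langle\theta,\mathbf 1\rangle+\varphi(y)\big(\langle\mathbf 1,g\rangle-\langle\theta,g\rangle+\langle g,g\rangle\big).$$
Since $\Pi$ is an orthogonal projection that fixes $\mathbf 1$, we have $\langle\mathbf 1,g\rangle=\langle\mathbf 1,\theta\rangle$ and $\langle\theta,g\rangle=\langle g,g\rangle$. The right side therefore equals $(\varphi(y)-\psi(y))\langle\theta,\mathbf 1\rangle\le0$. ∎

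### C. Reducing the Mass of a Window

An **$r$-window** is a set of layers $j+1,\dots,j+2^r$ with $2^r\mid j$. An arc *lies in* the window if it occupies no other layer. The **mass** of the window is the mass of the fractional arcs lying in it.

**Algorithm 2: Reduce($r$).**

*Input:* A state in which every fractional arc lies in an $r$-window.

For each $r$-window:

1. In each zone, sort the window's fractional arcs that start there by $\alpha_f$. Cut this list into consecutive *start groups* of mass $D$, the last possibly lighter. Divide an arc into parallel copies where necessary.
2. Form *end groups* in the same way, using $\omega_f$.
3. Regard each arc as an edge from its start group to its end group. Let $\nu$ be the number of groups.
4. While the mass of the window exceeds $C\nu$, find a good set and perform a step on it.

**Lemma 6.** *Reduce($r$) is safe. An $r$-window of mass $\mu$ has mass at most $(\mu+D2^r)/4$ afterwards. The loads of layer slots do not change, and the load of an inner slot grows by at most $2D$.*

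*Proof.* Safety follows from Lemma 5, as the number of steps is bounded by the initial mass. The arcs of a window start in at most $2^r$ zones and end in at most $2^r$ zones. So $\nu\le2(\mu/D+2^r)$, and the final mass is at most $C\nu\le(\mu+D2^r)/4$.

The load of slot $t$ is the mass of the arcs with $\alpha_f<t$ minus the mass of the arcs with $\omega_f<t$. Every group keeps its total mass, counting the arcs selected from it. So a group's contribution can change only if it contains both an instant smaller than $t$ and an instant at least $t$. This requires $t$ to be an inner slot of the group's zone.

All fractional arcs starting in a given zone lie in one window, and the same holds for those ending there. By the sorting, at most one start group and one end group can therefore change their contributions to $t$. Each changes by at most $D$. ∎

## IV. A Factor $1-\frac1e-\epsilon$ Approximation Algorithm for $\delta$ALWDR

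We now apply Algorithm 2 to windows of decreasing length. Since the inner slots of level-$h$ zones have capacity 0, every arc of positive mass in LP (2) lies in an $h$-window.

To pass to shorter windows, we **split** arcs. If $f$ starts before $Z_j$ and ends after it, splitting $f$ at $Z_j$ replaces it by
$$(\alpha_f,\ u_j+\tau,\ S')\qquad\text{and}\qquad(u_j,\ \omega_f,\ S_f\setminus S'),$$
each of mass $x_f$. Here $S'$ consists of the cells of $S_f$ in slots up to $u_j+\tau$. Splitting does not decrease any $y_i$, so it is safe. It adds $x_f$ to the loads of the inner slots of $Z_j$ and changes no other load.

**Algorithm 3: An approximation algorithm for $\delta$ALWDR.**

1. Run Algorithm 1 and compute an optimal solution $(x,z)$ of LP (2). Set $X:=\emptyset$.
2. Run Reduce($h$) $H$ times.
3. For $r=h-1$ down to $0$: split the fractional arcs at all zones of level $r$, then run Reduce($r$).
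4. For each layer whose fractional arcs have mass $\mu>0$, make $\lceil\mu\rceil$ independent draws. A draw adds arc $f$ to $X$ with probability $x_f/\lceil\mu\rceil$, and adds nothing with the remaining probability. Then delete the layer's fractional arcs.
5. Return the schedule that Lemma 1 builds from $X$.

**Lemma 7.** *After Step 4, the multiset $X$ occupies every slot at most $\delta$ times.*

*Proof.* An $h$-window initially has mass at most $\delta q$, since each of its arcs occupies one of its $q$ layers. By Lemma 6, its mass after Step 2 is at most $\delta q/4^H+Dq/3\le D2^h$.

Suppose that each $(r+1)$-window has mass at most $D2^{r+1}$. Splitting at its middle zone adds at most $D2^{r+1}$ to the load there, and each half then has mass at most $D2^{r+1}$. After Reduce($r$), each half has mass at most $\frac34D2^r$. By induction, each layer has fractional mass at most $D$ before Step 4.

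There are three kinds of slots.

- *Layer slots.* Steps 2 and 3 do not change their loads. So if $n'$ selected arcs and fractional mass $\mu$ occupy the slot before Step 4, then $n'+\mu\le\delta$. Hence $n'+\lceil\mu\rceil\le\delta$.
- *Inner slots of level $h$.* No arc of positive mass ever occupies them.
- *Inner slots of level $r<h$.* The initial load is at most $\delta-\Delta(r)$. The $H+h\le2H$ calls of Reduce add at most $4DH$, and splitting adds at most $D2^{r+1}$. The draws in the two adjacent layers add at most $2D$. These three bounds sum to $\Delta(r)$. ∎

**Theorem 8.** *For every $0<\epsilon<1$, $\delta$ALWDR with $\delta$ and $\tau$ in the input has a randomized algorithm with ratio $1-\frac1e-\epsilon$ and runtime*
$$N^{O\left(1+\frac{\log^2(2\delta)}{\epsilon\delta}\right)},$$
*where the constant in the exponent is absolute.*

*Proof.* Algorithm 3 returns a schedule by Lemmas 1 and 7, and Steps 2 and 3 are safe. In Step 4, suppose that the arcs of the current layer contribute $g$ to $y_i$, for an item not yet retrieved. By (3), the expected new potential is
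$$(1-g/\lceil\mu\rceil)^{\lceil\mu\rceil}\,\psi(y_i-g)\le e^{-g}\psi(y_i-g)\le\psi(y_i).$$
So Step 4 is safe as well.

Hence $d_i$ is missed with probability at most its initial potential, which is at most $\psi(z_i)=e^{-z_i}$. Since $1-e^{-z}\ge(1-\frac1e)z$ on $[0,1]$, Lemma 2 shows that the expected weight is at least
$$\left(1-\tfrac1e\right)(1-\epsilon)\,OPT=\left(1-\tfrac1e-\epsilon+\tfrac\epsilon e\right)OPT.\tag{5}$$

For the runtime, LP (2) has size $N^{O(K)}$. Each rounding step selects an arc, and by Lemma 7 there are at most $\delta$ selected arcs per layer. Grouping creates at most one new copy per group. Each of the $h$ splitting rounds at most doubles the number of arcs, and $2^h\le2\delta$. So the algorithm performs $N^{O(K)}$ arithmetic operations.

To keep the numbers short, round all masses down to multiples of $2^{-B}$ after each step. With $B=O(K\log N+\log\frac1\epsilon)$, the total discarded mass is at most $\epsilon/(3N)$. The upper bounds on loads remain valid, because the analysis may count discarded mass in its groups until the current call of Reduce ends. Since $\psi$ is 1-Lipschitz and $\sum_iw_i\le N\cdot OPT$, the expected weight falls by at most $\frac\epsilon3OPT$. The slack in (5) covers this loss, and the runtime follows from (1). ∎

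## V. Hardness of $\delta$ALWDR below Ratio $1-\frac1e$

This section shows that the exponent in Theorem 8 is nearly optimal. In both theorems, the constant in $\tau=O(\log N)$ may depend on the fixed parameters.

**Theorem 9.** *Assume Gap-ETH. There is a constant $c>0$ such that, for every fixed $\delta\ge1$ and $0<\epsilon\le c/\delta$, no algorithm for $\delta$ALWDR has ratio $1-\frac1e-\epsilon$ and runtime $O(N^{c/(\epsilon\delta)})$. This holds even for equal weights and $\tau=O(\log N)$.*

**Theorem 10.** *Assume ETH, and fix $\delta\ge1$. For every $d\ge1$ there is an $\epsilon>0$ such that no algorithm for $\delta$ALWDR has ratio $1-\frac1e-\epsilon$ and runtime $O(N^d)$, even for equal weights and $\tau=O(\log N)$. In particular, when $\tau$ is part of the input, no algorithm attains ratio $1-\frac1e-\epsilon$ for all $\epsilon>0$ in time $f(\epsilon)N^{O(1)}$, and no polynomial-time algorithm attains ratio $1-\frac1e$.*

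### A. Two Kinds of Set Systems

We use Feige's construction [7] in the following form. A proof is included in the appendix for completeness.

**Lemma 11.** *For every $\sigma>0$ there are integers $R,s$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula $\mathcal F$ to a universe $U$ and $G$ groups of $R$ subsets of $U$, where every subset has size $s$ and $|U|=Gs$.*

1. *If $\mathcal F$ is satisfiable, some choice of one set per group partitions $U$.*
2. *Otherwise, for every $\rho\ge0$, any $\rho G$ sets cover at most a fraction $1-\frac1e+\frac{\rho-1}e+\sigma$ of $U$.*

The bound in item 2 is affine in $\rho$. So a disjoint union of copies has the same properties, and $G$ may be replaced by any multiple of it.

A **$k$-list system with gap $\eta$** for $\mathcal F$ consists of a nonempty set $W$ and $k$ nonempty lists of subsets of $W$, with repetitions allowed, such that:

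- Each element of $W$ occurs in sets of at most three lists.
- If $\mathcal F$ is satisfiable, some choice of one set per list covers $W$.
- Otherwise, every such choice misses at least $\eta|W|$ elements.

### B. The Reduction

**Lemma 12.** *For every $0<\eta\le\frac12$ there is an integer $R$ such that the following holds for all fixed $k,\delta\ge1$. Suppose we are given $\mathcal F$ and a $k$-list system with gap $\eta$ for $\mathcal F$, whose longest list has $M$ sets. In time $M(|\mathcal F|+|W|)^{O(1)}$ one can construct an instance of $\delta$ALWDR with equal weights, $N\ge M$ and $\tau=O(|W|)$, such that:*

1. *If $\mathcal F$ is satisfiable, some schedule retrieves all items.*
2. *Otherwise, every schedule retrieves at most a fraction $1-\frac1e-\frac{\eta}{360Rk\delta}$ of the items.*

*The hidden constants depend on $\eta$, $k$ and $\delta$.*

*Proof.* Apply Lemma 11 to $\mathcal F$ with $\sigma=\eta/16$. Call the result the *outer* system. It has universe $U_O$, set size $s_O$ and group size $R$, where $R$ depends only on $\eta$. Put
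$$P=R\delta,\qquad Q=P+1,\qquad \lambda=\frac1{9kQ}.$$
Apply Lemma 11 again with $\sigma=\lambda\eta/10$ to obtain the *background* system, with universe $U_B$ and set size $s_B$. By taking disjoint copies, we may assume that the outer system has $G$ groups with $\delta\mid G$, and that the background system has $kG$ groups.

*Items.* The background items are the elements of $U_B\times\{1,\dots,Q\}$, and they share a total weight of 1 equally. The foreground items are the elements of $U_O\times W$, and they share a total weight of $\lambda$ equally. The ratio of the two item weights is $9s_O|W|/s_B$. To obtain equal weights, replace each background item by $9s_O|W|$ items and each foreground item by $s_B$ items, always placed in the same packets. We keep the original weights in the analysis.

*Packets.* Create $G/\delta$ *frames*, numbered from 0, and distribute the outer groups among them, $\delta$ to each frame. Write $O_{j,0},\dots,O_{j,P-1}$ for the outer sets of frame $j$. Each frame has *rounds* $r=0,\dots,k$, and each round has *phases* $p=0,\dots,P-1$. The triple $(j,r,p)$ has *position* $(j(k+2)+r)P+p$. Define
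$$I(r,p)=\begin{cases}\{1,\dots,p+1\}&r=0,\\ \{1,\dots,Q\}&0<r<k,\\ \{p+2,\dots,Q\}&r=k.\end{cases}$$
At the position of $(j,r,p)$, create the *packet*
$$\big(S\times I(r,p)\big)\ \cup\ \big(O_{j,p}\times Y\big)$$
for every background set $S$ and every set $Y$ of list $r$. For $r=0$, use only $Y=\emptyset$.

*Broadcast.* Let $b=O(|W|)$ bound the number of equal-weight items in a packet. Give every packet a channel of its own. A packet at position $\pi$ is sent within slots $2b\pi+1,\dots,2b\pi+b$. Set $\tau=(2P-1)b$. The claimed bounds on the construction time, $N$ and $\tau$ follow.

If the positions of two packets differ by at least $P$, their cells are at least $\tau+1$ slots apart. Otherwise their cells are fewer than $\tau$ slots apart. So an antenna can read from a family of packets exactly when their positions pairwise differ by at least $P$. We may then assume that it reads these packets entirely. Packets in different frames never conflict.

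*Passes.* A *pass* is the set of packets that one antenna reads in one frame. There are $G$ passes, some possibly empty. A pass has at most one packet per round. If it uses all $k+1$ rounds, its phases satisfy $p_0\le p_1\le\dots\le p_k$. Call it *straight* if it uses all rounds with the same phase.

The *volume* of a pass is the sum of $|I(r,p)|$ over its packets.

- A pass using all rounds has volume $kQ-(p_k-p_0)$.
- A pass omitting round $0$ or round $k$ has volume at most $P+(k-1)Q=kQ-1$.
- A pass omitting another round has volume at most $2P+(k-2)Q=kQ-2$.

Thus a straight pass has volume $kQ$, and every other pass has volume at most $kQ-1$.

*The satisfiable case.* Fix the partitions of $U_O$ and $U_B$ from Lemma 11, and fix sets $Y_1,\dots,Y_k$ from the lists that cover $W$. Assign to each pass a different outer group of its frame. Make the pass straight, in the phase of the set chosen from that group, and let it use $Y_r$ in round $r$. This retrieves all foreground items.

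Distribute the $kG$ sets that partition $U_B$ among the passes, $k$ to each. A pass uses one of its sets in both rounds $0$ and $k$, and the others in rounds $1,\dots,k-1$. Since $I(0,p)\cup I(k,p)=\{1,\dots,Q\}$, this retrieves all background items.

*The unsatisfiable case.* Consider any schedule, and let $\beta$ be the fraction of its passes that are not straight. For $1\le l\le Q$, let $\rho_lkG$ count the packets read with $l\in I(r,p)$, with multiplicity. These counts sum to the total volume, which is at most $G(kQ-\beta)$. So the average of the $\rho_l$ is at most $1-\frac\beta{kQ}$. Applying Lemma 11 to each $U_B\times\{l\}$ shows that the retrieved background weight is at most
$$1-\frac1e-\frac{\beta}{ekQ}+\frac{\lambda\eta}{10}.\tag{6}$$

Each straight pass uses a single outer set. Let $v_1$ and $v_2$ be the fractions of $U_O$ covered by exactly one straight pass and by at least two straight passes, respectively. There are at most $G$ straight passes and $|U_O|=Gs_O$. Together with Lemma 11, this gives
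$$v_1+2v_2\le1,\qquad v_1+v_2\le1-\tfrac1e+\tfrac\eta{16}.$$
If an element $o\in U_O$ is covered by exactly one straight pass, that pass misses at least an $\eta$ fraction of $\{o\}\times W$. So the fraction of the foreground retrieved by straight passes is at most
$$\begin{aligned}(1-\eta)v_1+v_2&=(1-2\eta)(v_1+v_2)+\eta(v_1+2v_2)\\
&\le1-\tfrac1e-\eta\left(1-\tfrac2e-\tfrac1{16}\right)\le1-\tfrac1e-\tfrac\eta5 .\end{aligned}$$

Each element of $W$ occurs in at most three lists. Hence any other pass retrieves at most $3s_O|W|$ foreground items, which is a fraction $3/G$ of them. The retrieved foreground weight is therefore at most
$$\lambda\left(1-\frac1e-\frac\eta5+3\beta\right).\tag{7}$$

Since $3\lambda<\frac1{ekQ}$, the sum of (6) and (7) is at most $(1+\lambda)(1-\frac1e)-\frac{\lambda\eta}{10}$. The total weight is $1+\lambda\le2$. So the retrieved fraction is at most $1-\frac1e-\frac{\eta}{180kQ}$, and $Q\le2R\delta$ completes the proof. ∎

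### C. Proofs of the Lower Bounds

Suppose that
$$\epsilon\le\frac{\eta}{720Rk\delta}.\tag{8}$$
Run an algorithm with ratio $1-\frac1e-\epsilon$ on the instance of Lemma 12. If $\mathcal F$ is unsatisfiable, it never retrieves more than a fraction $1-\frac1e-2\epsilon$ of the items. If $\mathcal F$ is satisfiable, it does so with probability at least $\epsilon$. Thus $\lceil3/\epsilon\rceil$ independent runs, stopped at ten times their total expected time bound, decide satisfiability with bounded error.

*Proof of Theorem 9.* Let $a,\kappa$ and $\eta\le\frac12$ be as in Gap-ETH, and let $\mathcal F$ be a formula satisfying its promise. Let $W$ be the set of clauses. Divide the variables into $k$ parts of size at most $\lceil n/k\rceil$. For each assignment to part $r$, put the set of clauses that it satisfies in list $r$. This is a $k$-list system with gap $\eta$, and $2^{n/k}\le M\le2^{n/k+1}$. The resulting instance has $\tau=O(n)=O(\log N)$.

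Put $c_1=\frac\eta{720R}$ and $c=\frac{ac_1}4$. These constants do not depend on $k$ or $\delta$. Given $\epsilon\le c/\delta$, take $k=\lfloor c_1/(\epsilon\delta)\rfloor$. Then (8) holds, and
$$1\le\frac c{\epsilon\delta}\le\frac{ak}2 .$$
The construction and an algorithm with runtime $O(N^{c/(\epsilon\delta)})$ would therefore decide $\mathcal F$ in time $2^{an/2}n^{O(1)}$. This contradicts Gap-ETH. ∎

*Proof of Theorem 10.* Let $a,\kappa$ be as in ETH, and let $k=\lceil6\kappa d/a\rceil$. Divide the clauses of $\mathcal F$ into $k$ parts of at most $\lceil\kappa n/k\rceil$ clauses. Enumerate the satisfying assignments of each part on its own variables. If some part has none, then $\mathcal F$ is unsatisfiable and we stop.

Fix a polynomial-time encodable code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^\ell$ with $\ell=O(n)$ and minimum distance at least $\ell/10$ [11]. Let
$$W=\{(r,r',i,v):1\le r<r'\le k,\ 1\le i\le\ell,\ v\in\{0,1\}\}.$$
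For an assignment $\xi$ to part $r$ or part $r'$, let $\xi^{rr'}\in\{0,1\}^n$ agree with $\xi$ on the variables shared by these two parts and be zero elsewhere. For each satisfying assignment $\xi$ of part $r$, put in list $r$ the set
$$\{(r,r',i,\mathrm{Enc}(\xi^{rr'})_i):r'>r,\ i\le\ell\}\ \cup\ \{(r',r,i,1-\mathrm{Enc}(\xi^{r'r})_i):r'<r,\ i\le\ell\}.$$

Each element occurs in at most two lists. The restrictions of a satisfying assignment of $\mathcal F$ give sets that cover $W$. If $\mathcal F$ is unsatisfiable, every choice of one set per list includes two assignments that disagree on a shared variable. Their codewords differ in at least $\ell/10$ places, and each such place leaves one element uncovered. So this is a $k$-list system with gap $\eta=\frac1{10k^2}$.

Repeating sets if necessary, we have $2^{n/k}\le M\le2^{3\kappa n/k+3}$, and so $\tau=O(\log N)$. Choose $\epsilon>0$ satisfying (8). An algorithm with ratio $1-\frac1e-\epsilon$ and runtime $O(N^d)$ would decide $\mathcal F$ in time $2^{an/2}n^{O(1)}$, contradicting ETH. The last two claims follow because either kind of algorithm would give one exponent $d$ that works for every $\epsilon>0$. ∎

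## VI. Conclusion

When the switching delay is part of the input and Gap-ETH holds, the best exponent of $N$ for ratio $1-\frac1e-\epsilon$, with $\epsilon\le c/\delta$, lies between $\Omega(1/(\epsilon\delta))$ and $O(\log^2(2\delta)/(\epsilon\delta))$. For every fixed number of antennae it is $\Theta(1/\epsilon)$. Under ETH, the runtime $2^{O(1/\epsilon)}N^{O(1)}$ given in [8] for unit delay does not extend to general delays, and the limiting ratio $1-\frac1e$ is not attained in polynomial time.

The lower bounds use a delay that grows logarithmically with the input, and they make no claim about constant delays. We leave open whether the factor $\log^2(2\delta)$ can be removed.

## Appendix

### Proof of Lemma 11

The argument is Feige's [7], phrased in terms of label cover. We use the following consequence of the PCP theorem for regular formulas [7] and parallel repetition [17].

For every $\zeta>0$, a polynomial-time reduction maps $\mathcal F$ to a bipartite graph with sides $A,B$, together with a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. All vertices of $A$ have degree $d_A$, and all vertices of $B$ have degree $d_B$. The degrees and alphabet sizes depend only on $\zeta$. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. If $\mathcal F$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction of them.

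Fix an integer $t\ge2$. Let $U$ consist of all tuples $(b,a_1,\dots,a_t,\chi)$, where $b\in B$, each $a_i$ is a neighbor of $b$, and $\chi:\Sigma'\to\{1,\dots,t\}$. The group of $a\in A$ contains, for each $\xi\in\Sigma$, the set
$$S_{a,\xi}=\{(b,a_1,\dots,a_t,\chi):\ a_i=a\text{ and }\chi(\pi_{ab}(\xi))=i\text{ for some }i\}.$$
Thus $G=|A|$ and $R=|\Sigma|$.

In a uniformly random tuple, each $a_i$ is uniform in $A$. The $t$ events in the definition of $S_{a,\xi}$ are disjoint, and each has probability $\frac1{t|A|}$. Hence every set has size $s=|U|/|A|=d_Ad_B^{\,t-1}t^{|\Sigma'|}$, which is a constant.

Suppose that a labeling satisfies all edges, and choose from each group the set of its label. A tuple is then covered by the set chosen for $a_i$, where $i$ is the value of $\chi$ at the label of $b$. Since the sizes of the chosen sets sum to $|U|$, they partition $U$.

Now let $\mathcal F$ be unsatisfiable, and choose $\rho G$ sets. The claimed bound is trivial for $\rho\ge2$, so assume $\rho\le2$. Let $L_a$ be the set of labels $\xi$ for which $S_{a,\xi}$ is chosen. The average size of $L_a$ is at most $\rho$. Fix $\Lambda\ge1$, and call $(b,a_1,\dots,a_t)$ *bad* if some $|L_{a_i}|$ exceeds $\Lambda$, or if the sets $\pi_{a_ib}(L_{a_i})$ are not pairwise disjoint.

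By Markov's inequality, some $|L_{a_i}|$ exceeds $\Lambda$ with probability at most $2t/\Lambda$. For fixed $i\ne i'$, let $\gamma$ be the probability that $|L_{a_i}|,|L_{a_{i'}}|\le\Lambda$ and their projections intersect. Label each $a$ by a random element of $L_a$, or arbitrarily if $L_a$ is empty. Label each $b$ by projecting the label of a random neighbor. This satisfies at least a fraction $\gamma/\Lambda^2$ of the edges in expectation, so $\gamma\le\Lambda^2\zeta$. Therefore
$$\Pr[\text{bad}]\le2t/\Lambda+t^2\Lambda^2\zeta.$$

If $(b,a_1,\dots,a_t)$ is not bad, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/t)^{\sum_i|L_{a_i}|}$. By Jensen's inequality, the uncovered fraction of $U$ is at least
$$(1-1/t)^{t\rho}-2t/\Lambda-t^2\Lambda^2\zeta.$$
Choose $t$, then $\Lambda$, then $1/\zeta$ large enough that this is at least $e^{-\rho}-\sigma$ for all $\rho\in[0,2]$. The lemma follows from $1-e^{-\rho}\le1-\frac1e+\frac{\rho-1}e$. ∎
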